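# On the ferromagnetic region of the mixed even-spin Sherrington–Kirkpatrick model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the mixed even-spin Sherrington–Kirkpatrick model with covariance function $\xi$, Curie–Weiss interaction of strength $\beta$, and no external field. We prove three results. (i) For $\beta>1$, the magnetization is nonzero if $\xi(1)<\beta^2/2$ and is zero if $\xi(1)\ge 2\beta^2\ln 2$. Both constants are optimal, and the pure 2-spin model is the hardest to magnetize. (ii) Between these bounds there need not be a single Curie temperature. For every $k\ge1$ there is a model with $k$ pure spin glass terms whose magnetization appears and disappears at least $2^{k-1}$ times on cooling. (iii) Disorder can create order. For every $k\geq2$ there is a model with $k$ terms in which the same happens at least $2^{k-2}$ times as one spin glass coupling increases. The proofs use an integration by parts inequality for the Parisi PDE and a reduction of the Parisi formula to a quadratic program.

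## 1 Introduction

Adding a Curie–Weiss (CW) interaction to the Sherrington–Kirkpatrick (SK) model [18] gives the simplest system in which ferromagnetic order competes with spin glass disorder. Chen [4] studied it for general mixtures of even $p$-spin couplings. He obtained a variational formula for the free energy and showed that the magnetization concentrates on its maximizers. By comparison with the CW model, he also showed that the magnetization stays away from zero when the variance of the disorder is small relative to the CW coupling.

For pure 2-spin disorder the ferromagnetic region is now known. Toulouse [21] predicted its boundary, Dey and Kang [7] related the prediction to the zero-field susceptibility, and Pei [16] proved it, building on work of Lopatto [12]. In that model, order is never lost on cooling and never gained by increasing the disorder.

Loss of order on cooling is called *reentrance*. For the pure $p$-spin model, $p\ge3$, with a $p$-spin ferromagnetic interaction, Nishimori [14] predicted one such loss and Pei [16] gave a computer-assisted proof. See also [8] for replica computations, [22] for multiple transitions on decorated lattices with nonrandom couplings, and [6] for failures of monotonicity on finite graphs.

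This paper determines how far Chen's region can be extended for general mixtures. We ask: (i) What is the best criterion for ferromagnetic order that uses only the variance of the disorder? (ii) Is there always at most one Curie temperature, or at least a bounded number of them? (iii) Does weakening a spin glass coupling preserve order? We answer the first question exactly and the other two in the negative.

Here is the model. A *mixture* is a nonzero function $\xi(x)=\sum_{p\ge1}\beta_p^2x^{2p}$ with $\sum_p2^p\beta_p^2<\infty$. Let $H_N^{SK}$ be the centered Gaussian process on $\{-1,1\}^N$ with
$$\mathbb E H_N^{SK}(\sigma^1)H_N^{SK}(\sigma^2)=N\xi(R_{1,2}),\qquad R_{1,2}=\frac1N\sum_{i\le N}\sigma_i^1\sigma_i^2 .$$
For $\beta>0$, the model $(\beta,\xi)$ has Gibbs weights proportional to $\exp H_N(\sigma)$, where
$$H_N(\sigma)=\frac{\beta N}{2}m(\sigma)^2+H_N^{SK}(\sigma),\qquad m(\sigma)=\frac1N\sum_{i\le N}\sigma_i .$$
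We write $\langle\cdot\rangle$ for the Gibbs average. Multiplying $H_N$ by an inverse temperature $b>0$ gives the model $(b\beta,b^2\xi)$.

Let $F^{SK}(\xi,x)$ be the limiting free energy of $H_N^{SK}(\sigma)+x\sum_i\sigma_i$. By [4, Theorem 1 and Proposition 1], the limiting free energy of $(\beta,\xi)$ is
$$\max_{\mu\in[-1,1]}\Big\{F^{SK}(\xi,\beta\mu)-\frac{\beta\mu^2}{2}\Big\},$$
and $m$ concentrates on the set $\Omega(\beta,\xi)$ of maximizers. We call the model *ferromagnetic* if $0\notin\Omega(\beta,\xi)$ and *unmagnetized* if $\Omega(\beta,\xi)=\{0\}$. In the first case $\liminf_N\mathbb E\langle m^2\rangle>0$, and in the second $\mathbb E\langle m^2\rangle\to0$.

## 2 Main results

### 2.1 The critical Curie–Weiss coupling

We first recall the Parisi formula, using $\tau=\xi'(q)$ as the time variable. Let $\rho$ be a probability measure on an interval $[0,T]$ and put $\alpha(\tau)=\rho([0,\tau])$. Let $\Psi=\Psi_\rho$ solve
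$$\partial_\tau\Psi=-\tfrac12\big(\Psi_{xx}+\alpha(\tau)\Psi_x^2\big),\qquad \Psi(\tau,x)=\ln\cosh x-\frac\tau2\quad\text{for }\tau\ge T .$$
Set $\theta(q)=q\xi'(q)-\xi(q)$. The Parisi formula [19] reads
$$F^{SK}(\xi,x)=\ln2+\frac{\xi(1)}2+\min_\nu\Big\{\Psi_\rho(0,x)+\frac12\int\theta\,d\nu\Big\},\tag{2.1}$$
where $\nu$ ranges over probability measures on $[0,1]$ and $\rho$ is the image of $\nu$ under $\xi'$. The minimizer is unique [3] and is called the Parisi measure. For $x=0$ we denote it by $\nu_\xi$, and we set
$$\chi(\xi)=1-\int q\,\nu_\xi(dq),\qquad \beta_c(\xi)=\frac1{\chi(\xi)} .$$

**Proposition 1.** *If $\beta\le\beta_c(\xi)$, then $\Omega(\beta,\xi)=\{0\}$. If $\beta>\beta_c(\xi)$, then $\Omega(\beta,\xi)=\{-\mu,\mu\}$ for some $\mu>0$.*

For the pure 2-spin model this threshold is identified in [16, Theorem 3.1]; see also [7, Remark 1.3]. The extension to mixtures is routine.

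### 2.2 Optimal bounds in terms of the variance

Chen's region [4, Section 2.4] is defined by conditions $\beta>\beta_u>1$ and $\xi(1)<2\delta_u(\beta)$, and on it $\Omega$ avoids $[-u,u]$. Here $\delta_u(\beta)$ is a difference of CW free energies, which at zero field satisfies $2\delta_u(\beta)<\beta$. Our first theorem gives the exact range of the threshold for each value of $\xi(1)$.

**Theorem 1.** *Every mixture with $\xi(1)=V$ satisfies*
$$\max\Big(1,\sqrt{\frac{V}{2\ln2}}\Big)\le\beta_c(\xi)\le\max\big(1,\sqrt{2V}\big).\tag{2.2}$$
*If $V>1/2$, the upper bound is attained if and only if $\xi(x)=Vx^2$, and every number strictly between the two bounds equals $\beta_c(\xi)$ for some mixture with $\xi(1)=V$.*

Thus, among mixtures with a given variance, the Parisi measure of the pure 2-spin model has the largest mean. The opposite extreme corresponds to the random energy model. The value of $\beta_c(Vx^2)$ is due to [16]; the comparison with all other mixtures is the new part. Together with Proposition 1, the theorem gives the following.

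**Corollary 1.** *Let $\beta>1$. The model $(\beta,\xi)$ is ferromagnetic if $\xi(1)<\beta^2/2$ and unmagnetized if $\xi(1)\ge2\beta^2\ln2$. For each $V\in[\beta^2/2,\,2\beta^2\ln2)$, both behaviors occur among mixtures with $\xi(1)=V$.*

So, for the conclusion that the magnetization is nonzero, Chen's bound $2\delta_u(\beta)$ can be replaced by $\beta^2/2$ and by nothing larger. Unlike Chen's theorem, the corollary does not estimate the size of the magnetization.

### 2.3 Repeated reentrance

If $\xi(1)<\beta^2/2$, Theorem 1 shows that $(b\beta,b^2\xi)$ is ferromagnetic exactly when $b>1/\beta$. If $\xi(1)\ge2\beta^2\ln2$, it is ferromagnetic for no $b$. In the remaining range, the number of transitions can be exponential in the number of terms of $\xi$.

**Theorem 2.** *For every $k\ge1$ there exist a mixture $\xi$ with exactly $k$ nonzero coefficients and numbers $0<b_0<b_1<\dots<b_{2^k}$ such that the model $(b_j,b_j^2\xi)$ is unmagnetized for even $j$ and ferromagnetic for odd $j$.*

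For this one Hamiltonian, the set of temperatures with nonzero magnetization therefore has at least $2^{k-1}$ connected components.

### 2.4 Order created by disorder

The condition $\xi(1)<2\delta_u(\beta)$ is preserved when a coefficient of $\xi$ decreases. The full ferromagnetic region has no such monotonicity, even for mixtures with two terms.

**Theorem 3.** *For every $k\ge2$ there exist $\beta>0$, a mixture $\xi$ with $k-1$ nonzero coefficients, an even integer $n>\deg\xi$, and numbers $0<a_0<a_1<\dots<a_{2^{k-1}}$ such that the model $(\beta,\xi+a_jx^n)$ is unmagnetized for even $j$ and ferromagnetic for odd $j$.*

In both theorems we obtain strict inequalities between the CW coupling and $\beta_c$. Since $\beta_c$ is continuous, the alternations persist under small perturbations of $\xi$, including perturbations that make every $\beta_p$ nonzero. The transitions we construct lie in a short parameter interval, and the degrees of the terms are not explicit.

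The heuristic behind the examples is as follows. A term of very high degree freezes at a certain temperature, as in the random energy model. On further cooling, the other terms feel an effective temperature that *rises* slightly. If all their transitions lie just above the freezing point, the system passes through them again in reverse order. Each new term then doubles the number of transitions.

Adding a high-degree term to create a new overlap near $1$ is the device of Aronow and Lopatto [1]. Doubling by retracing is familiar in optimization from Klee and Minty [11] and Mairal and Yu [13].

## 3 Proofs

Section 3.1 collects known facts and proves Proposition 1. Section 3.2 treats the case $\nu_\xi=\delta_0$, and Section 3.3 proves Theorem 1. Section 3.4 constructs mixtures that are critical at several overlaps at once. Section 3.5 computes $\chi$ near such mixtures, and Section 3.6 proves Theorems 2 and 3.

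### 3.1 The Parisi measure and the threshold

Let $B$ be a standard Brownian motion. Given $\rho$, define
$$dX_\tau=\alpha(\tau)\Psi_x(\tau,X_\tau)\,d\tau+dB_\tau,\qquad X_0=0,$$
$$\gamma_\rho(\tau)=\mathbb E\Psi_x(\tau,X_\tau)^2,\qquad U_\rho(\tau)=\int_0^\tau\gamma_\rho .$$
We use the following known results.

**(P1)** [2, 9] The function $\Psi_\rho$ is even in $x$. Its $x$-derivatives of positive order are bounded and continuous, with $|\Psi_x|\le1$ and $0<\Psi_{xx}\le1$. If $\rho_n\to\rho$ weakly on $[0,T]$, then $\Psi_{\rho_n}$ and each of its $x$-derivatives converge uniformly.

**(P2)** [5, Theorem 2 and Proposition 1], [10] A measure $\nu$ with image $\rho$ equals $\nu_\xi$ if and only if it is supported on the maximizers over $[0,1]$ of
$$G(q)=U_\rho(\xi'(q))-\theta(q).$$
The support of $\nu_\xi$ contains $0$ [2, Theorem 1]. Thus for $\nu=\nu_\xi$ we have $G\le0$, and every $q$ in the support satisfies
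$$G(q)=0,\qquad\gamma_\rho(\xi'(q))=q,\qquad \xi''(q)\gamma_\rho'(\xi'(q))\le1 .$$

**(P3)** [15, 20] The function $F^{SK}(\xi,0)$ is convex and differentiable in $\beta_p$, with derivative $\beta_p(1-\int q^{2p}d\nu_\xi)$. If $\beta_p\ne0$, then $\mathbb E\langle R_{1,2}^{2p}\rangle\to\int q^{2p}d\nu_\xi$ for the Hamiltonian $H_N^{SK}$.

By (P1) and uniqueness, the minimizer in (2.1) is weakly continuous in $(\xi,x)$, with the $C^1[0,1]$ norm on mixtures. In particular $\chi$ is continuous.

Along $X$, Itô's formula gives $d\Psi_x=\Psi_{xx}dB$ and $d\Psi_{xx}=-\alpha\Psi_{xx}^2d\tau+\Psi_{xxx}dB$. Hence
$$\gamma_\rho'=\mathbb E\Psi_{xx}^2,\qquad\gamma_\rho''=\mathbb E\big[\Psi_{xxx}^2-2\alpha\Psi_{xx}^3\big],\tag{3.1}$$
where the second identity holds on intervals on which $\alpha$ is constant. In particular $\gamma_\rho(\tau)\le\tau$, so
$$q\le\xi'(q)\quad\text{for all }q\in\operatorname{supp}\nu_\xi .\tag{3.2}$$
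When $\rho$ is the image of $\nu_\xi$, the same computation and (P2) give
$$\Psi_{xx}(0,0)=1-\gamma_\rho(T)+\int_0^T\alpha\gamma_\rho'=1-\int\gamma_\rho\,d\rho=\chi(\xi).\tag{3.3}$$
Finally, $d\Psi(\tau,B_\tau)=\Psi_xdB-\frac12\alpha\Psi_x^2d\tau$. By Girsanov's theorem, the law of $X$ on $[0,\tau]$ therefore has density
$$\exp\int_0^\tau\alpha(s)\,d\Psi(s,B_s)\tag{3.4}$$
with respect to Wiener measure.

The concavity in the next lemma is known (see [16]). We include the short proof.

**Lemma 1.** *For every $\rho$, $\tau\geq0$ and $x>0$, we have $\Psi_{xxx}(\tau,x)<0$.*

*Proof.* Take $T>\tau$ and suppose first that $\rho$ has finite support. The function $f=\Psi_{xxx}$ vanishes at $x=0$ and solves
$$\partial_\tau f+\tfrac12f_{xx}+\alpha\Psi_xf_x+3\alpha\Psi_{xx}f=0 .$$
Starting the diffusion at $X_\tau=x$, the Feynman–Kac formula gives
$$f(\tau,x)=\mathbb E\Big[\tanh''(X_T)\,e^{3\int_\tau^T\alpha\Psi_{xx}}\,I\big(X>0\text{ on }[\tau,T]\big)\Big].$$
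On the positive half-line, $\tanh''<0$ and the drift lies in $[0,1]$. Therefore
$$f(\tau,x)\le-\mathbb P\Big(\max_{[0,T]}|B|\le \frac x2\Big)\min_{[x/2,\,2x+T]}|\tanh''|<0 .$$
This bound does not depend on $\rho$, so it extends to all $\rho$ by (P1). $\square$

**Proof of Proposition 1.** By Lemma 1, $\Psi_x(0,x)/x$ is strictly decreasing on $(0,\infty)$, so $s\mapsto\Psi_\rho(0,\sqrt s)$ is strictly concave. Since the minimum in (2.1) is attained, $s\mapsto F^{SK}(\xi,\beta\sqrt s)-\beta s/2$ is also strictly concave. It has a unique maximizer on $[0,1]$, which is positive exactly when the right derivative at $0$ is positive.

Let $\rho_x$ be the image of the minimizer in (2.1). Then
$$\Psi_{\rho_x}(0,x)-\Psi_{\rho_x}(0,0)\le F^{SK}(\xi,x)-F^{SK}(\xi,0)\le\Psi_{\rho_0}(0,x)-\Psi_{\rho_0}(0,0).$$
As $x\to0$ we have $\rho_x\to\rho_0$, so by (P1) and (3.3) both bounds equal $\chi(\xi)x^2/2+o(x^2)$. The right derivative is therefore $\beta(\beta\chi(\xi)-1)/2$. $\square$

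### 3.2 The replica symmetric region

Write $\gamma_0$, $U_0$ and $\mathbb P_0$ for $\gamma_\rho$, $U_\rho$ and the law of $X$ when $\rho=\delta_0$. Put
$$D(\tau)=1-\gamma_0(\tau),\qquad L_\tau=\ln\cosh X_\tau-\frac\tau2 .$$
By (3.4), under $\mathbb P_0$ the process $X$ is a Brownian motion with drift $\pm1$, the sign being chosen by a fair coin. In computing with $L$ we may therefore take $X_\tau=\tau+B_\tau$. Let $\ell(x)=\ln(1+e^{-2x})$ and $\ell_\tau=\ell(\tau+B_\tau)$. Then
$$L_\tau=B_\tau+\frac\tau2-\ln2+\ell_\tau .\tag{3.5}$$
The formula $\mathbb Ef(\tau+B_\tau)=e^{-\tau/2}\mathbb E[e^{B_\tau}f(B_\tau)]$ gives
$$D(\tau)=e^{-\tau/2}\,\mathbb E\frac1{\cosh B_\tau}=-\mathbb E\ell'(\tau+B_\tau).\tag{3.6}$$
Itô's formula gives $\mathbb E_0L_\tau=U_0(\tau)/2$, and hence
$$\tau-U_0(\tau)=2\ln2-2\mathbb E\ell_\tau .\tag{3.7}$$

By (3.1), $0<\gamma_0'=\mathbb E_0\cosh^{-4}X_\tau\le D$. So $\gamma_0$ is an increasing bijection from $[0,\infty)$ to $[0,1)$. Define
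$$\eta(q)=\sup_{\tau\ge0}\big(q\tau-U_0(\tau)\big),\qquad q\in[0,1].$$
This function is continuous, increasing, and smooth on $(0,1)$, with $\eta'=\gamma_0^{-1}$. From $U_0\le\tau^2/2$, (3.7), (3.6) and $\gamma_0'\le D$, respectively, we obtain
$$\eta(q)\ge\frac{q^2}2,\qquad\eta(1)=2\ln2,\qquad 1-q\le e^{-\eta'(q)/2},\qquad\eta''(q)\ge\frac1{1-q}.\tag{3.8}$$

**Lemma 2.** *If a mixture satisfies $\xi\le\eta$ on $[0,1]$, then $\nu_\xi=\delta_0$, and the zeros of $G$ are the points of $[0,1)$ at which $\xi=\eta$.*

*Proof.* Take $\nu=\delta_0$ and let $r=\gamma_0(\xi'(q))$. Then $U_0(\xi'(q))=r\xi'(q)-\eta(r)$, so
$$G(q)=-\big[\eta(r)-\xi(r)\big]-\big[\xi(r)-\xi(q)-\xi'(q)(r-q)\big]\le0=G(0).$$
Thus $\nu_\xi=\delta_0$ by (P2). Since $\xi$ is strictly convex, $G(q)=0$ if and only if $r=q$ and $\xi(q)=\eta(q)$. If $\xi(q)=\eta(q)$ with $0<q<1$, then $\xi'(q)=\eta'(q)$, so $r=q$ holds automatically. $\square$

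### 3.3 A convexity inequality and the proof of Theorem 1

We need the convexity of $\gamma_\rho(\tau)/\tau$ on a gap of the support that starts at $0$. Pei [16, Section 5] found this property, proved it with computer assistance, and used it to exclude such a gap in the pure 2-spin model. Related curvature results appear in [12] and [17, Theorem 6]. The next lemma gives a proof that can be checked by hand.

**Lemma 3.** *Let $u$ be a smooth, bounded, odd function with bounded derivatives, such that $0<u'(y)\le u(y)/y$ for $y\neq0$. Let $Y$ have density proportional to $\exp(-y^2/2+\int_0^yu)$. Then*
$$\mathbb E\big[u''(Y)^2-2u'(Y)^3-2u'(Y)^2+2u(Y)^2\big]>0 .$$

*Proof.* Put $w=u/y$, $c=u'$, $g=w-c$ and $d=-u''$. Then $c,g\ge0$, the functions $w$ and $g/y$ are smooth, and
$$w'=-g/y,\qquad g'=d-g/y .$$
Let $\mathcal Sf=f'+(u-y)f$. Integration by parts gives $\mathbb E\,\mathcal Sf(Y)=0$ whenever $f$ and $f'$ grow at most polynomially. Direct differentiation gives
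$$\begin{aligned}
\mathcal S(uw)&=c^2-g^2+u^2w-u^2,\\
\mathcal S(uw^2)&=w^3-3w^2g+u^2w^2-u^2w,\\
\mathcal S(g^2/y)&=2gd/y-3g^2/y^2+wg^2-g^2,\\
\mathcal S(ugc)&=-g^2c+ud(c-g)+u^2gc-yugc .
\end{aligned}$$
Take $f=2uw+2uw^2-2g^2/y-\frac32ugc$. Using $w=c+g$ and completing the square in $d$, we get
$$\begin{aligned}
d^2-2c^3-2c^2+2u^2+\mathcal Sf
={}&\Big(d-\frac{2g}y-\frac34u(c-g)\Big)^2+\frac32yugc+\frac34u^2gc\\
&+\frac{2g^2}{y^2}-g\Big(3w^2+\frac{gc}2\Big)+\frac{23}{16}u^2w^2 .
\end{aligned}$$
The terms on the first line of the right side are nonnegative. Since $gc\le w^2/4$ and $gw^2=(g/y)(uw)$, the second line is at least
$$2\Big(\frac gy\Big)^2-\frac{25}8\,\frac gy\,uw+\frac{23}{16}(uw)^2=2\Big(\frac gy-\frac{25}{32}uw\Big)^2+\frac{111}{512}(uw)^2 .$$
This is positive for $y\ne0$. Taking expectations finishes the proof. $\square$

**Proof of Theorem 1.** Write $\nu=\nu_\xi$, $\chi=\chi(\xi)$ and $\gamma=\gamma_\rho$, where $\rho$ is the image of $\nu$. By (3.1) and (3.3), $\gamma'(0)=\chi^2$.

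*The upper bound.* If $\nu=\delta_0$, then $\beta_c=1$. Otherwise let $q_*=\inf(\operatorname{supp}\nu\setminus\{0\})$. We show that $2V\chi^2\ge1$, with equality only if $\xi=Vx^2$.

Suppose that $q_*=0$. Then $\gamma(\xi'(q))=q$ along a sequence $q\downarrow0$, so $\xi''(0)\chi^2=1$. This suffices, because $\xi''(0)\le2V$ with equality only for $\xi=Vx^2$.

Suppose that $q_*>0$. Then $a=\nu(\{0\})>0$, and $\alpha=a$ on $[0,\tau_*)$, where $\tau_*=\xi'(q_*)$. Fix $0<\tau<\tau_*$. By (3.4), $Y=X_\tau/\sqrt\tau$ has the density in Lemma 3 with
$$u(y)=a\sqrt\tau\,\Psi_x(\tau,\sqrt\tau y).$$
The hypotheses on $u$ hold by (P1) and Lemma 1. By (3.1), the conclusion of Lemma 3 reads
$$0<a^2\big(\tau^3\gamma''-2\tau^2\gamma'+2\tau\gamma\big)=a^2\tau^4\Big(\frac{\gamma(\tau)}\tau\Big)''.$$
So $\gamma(\tau)/\tau$ is strictly convex on $(0,\tau_*]$. Its derivative at $\tau_*$ is nonpositive, since by (P2)
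$$\gamma'(\tau_*)\le\frac1{\xi''(q_*)}\le\frac{q_*}{\xi'(q_*)}=\frac{\gamma(\tau_*)}{\tau_*}.$$
It is therefore strictly decreasing, and $\gamma(\tau)<\chi^2\tau$ on $(0,\tau_*]$. In particular $q_*/\chi^2<\tau_*$. Since $G(q_*)=0$ and $\gamma\le q_*$ on $[0,\tau_*]$,
$$Vq_*^2\ge\xi(q_*)=\int_0^{\tau_*}\big(q_*-\gamma(\tau)\big)\,d\tau>\int_0^{q_*/\chi^2}(q_*-\chi^2\tau)\,d\tau=\frac{q_*^2}{2\chi^2}.$$
Hence $2V\chi^2>1$.

Conversely, the inequality $G\le0$ near $0$ forces $\xi''(0)\chi^2\le1$. So $\xi=Vx^2$ attains the upper bound.

*The lower bound.* Clearly $\chi\le1$. For the Gibbs measure of $H_N^{SK}$, Gaussian integration by parts gives
$$V-\mathbb E\langle\xi(R_{1,2})\rangle=\frac1N\mathbb E\langle H_N^{SK}\rangle\le\frac1N\mathbb E\max_\sigma H_N^{SK}(\sigma)\le\sqrt{2V\ln2}.$$
By (P3) and $\xi(q)\le Vq$, it follows that $V\chi\le V-\int\xi\,d\nu\le\sqrt{2V\ln2}$.

*Sharpness of the lower bound.* Let $V>1/2$. For $s^2<1/2$ put
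$$\xi_{n,s}(x)=s^2x^2+(V-\tfrac14)x^{2n},\qquad K=\xi_{n,s}(1)=s^2+V-\tfrac14 .$$
We claim that
$$\lim_{n\to\infty}F^{SK}(\xi_{n,s},0)=R(K):=\min_{0<b\le1}\Big(\frac{\ln2}b+\frac{bK}2\Big).\tag{3.9}$$
For $0<b\le1$, the inequality $(\sum z_i)^b\le\sum z_i^b$ and Jensen's inequality give $F^{SK}(\xi_{n,s},0)\le b^{-1}(\ln2+b^2K/2)$.

For the other direction, let $b\le1$ satisfy $b^2K<2\ln2$, and choose $r<1$ with $\eta(r)\ge b^2K$. Then $b^2\xi_{n,s}\le\eta$ on $[r,1]$. For large $n$ we also have $\xi_{n,s}\le x^2/2\le\eta$ on $[0,r]$. By Lemma 2, the convex function $t\mapsto F^{SK}(t^2\xi_{n,s},0)$ equals $\ln2+t^2K/2$ for $0\le t\le b$. Its value at $1$ is therefore at least $\ln2+bK-b^2K/2$. Letting $b\uparrow\min(1,\sqrt{2\ln2/K})$ proves (3.9).

The functions in (3.9) are convex in $s$ and the limit is differentiable, so their derivatives converge. Take $s=1/2$ and let $\nu_n$ be the Parisi measure of $\xi_{n,1/2}$. By (P3),
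$$1-\int q^2\,d\nu_n\to2R'(V)=\min\big(1,\sqrt{2\ln2/V}\big).$$
By (3.2), the positive support points of $\nu_n$ tend uniformly to $1$. Hence $\int(q-q^2)\,d\nu_n\to0$, and $\beta_c(\xi_{n,1/2})$ tends to the lower bound in (2.2). The intermediate values are attained on the segments joining $\xi_{n,1/2}$ to $Vx^2$, by continuity. $\square$

### 3.4 Mixtures that are critical at several overlaps

Call $\xi=\sum_{j=1}^ka_jx^{n_j}$ *$k$-critical* if:

- the $a_j$ are positive and the $n_j\ge4$ are distinct even integers;
- $\xi\le\eta$ on $[0,1]$, with equality exactly at points $0=q_0<q_1<\dots<q_k<1$;
- $\xi''(q_i)<\eta''(q_i)$ for $1\le i\le k$.

The zero function is $0$-critical. We write $\tau_i=\xi'(q_i)$, so that $\gamma_0(\tau_i)=q_i$. The matrix $(q_i^{n_j})_{1\le i,j\le k}$ is invertible by Descartes' rule of signs.

**Lemma 4.** *Let $\xi$ be $k$-critical. For all large even $n$ there is a $(k+1)$-critical mixture $\xi_n$ with exponents $n_1,\dots,n_k,n$. As $n\to\infty$, its contact points satisfy $q_{i,n}\to q_i$ for $i\le k$ and $(q_{k+1,n})^n\to1$.*

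*Proof.* Let $f=\eta-\xi$. Fix $r\in(q_k,1)$ and put $c=\frac12\min_{[r,1]}f>0$. For $s\in[0,2f(1)]$ we look for $\xi_{n,s}=\sum_j\tilde a_jx^{n_j}+sx^n$ and points $\tilde q_i$ such that
$$\xi_{n,s}(\tilde q_i)=\eta(\tilde q_i),\qquad\xi_{n,s}'(\tilde q_i)=\eta'(\tilde q_i),\qquad1\le i\le k .$$
For $s=0$ this system has the solution $(\tilde a,\tilde q)=(a,q)$. Up to signs, its Jacobian there is block triangular with invertible blocks $(q_i^{n_j})$ and $\operatorname{diag}(f''(q_i))$. Moreover, $sx^n\to0$ in $C^2[0,r]$ uniformly in $s$. By the inverse function theorem, for large $n$ there is a solution that is continuous in $s$ and tends to $(a,q)$ uniformly in $s$.

For large $n$, the function $\eta-\xi_{n,s}$ is then nonnegative on $[0,r]$ and vanishes there only at $0$ and the $\tilde q_i$. Near $q_i$ this holds because its second derivative is positive. Near $0$ it follows from $\eta\ge x^2/2$, and elsewhere from uniform convergence.

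The number $\min_{[r,1]}(\eta-\xi_{n,s})$ is positive for $s=0$ and negative for $s=2f(1)$. Choose $s=s_n$ at which it vanishes, and put $\xi_n=\xi_{n,s_n}$.

Let $y\in[r,1]$ be a zero of $\eta-\xi_n$. For large $n$ we have $s_ny^n\ge c$, and hence $y>r$. Also $y<1$, because $\eta'(1-)=\infty$. Therefore $\eta'(y)=\xi_n'(y)\ge cn$, and (3.8) gives $1-y\le e^{-cn/2}$. On $[1-e^{-cn/2},1)$ we have $\eta''\ge e^{cn/2}$, whereas $\xi_n''=O(n^2)$. So $y$ is unique, $\xi_n''(y)<\eta''(y)$, and $y^n\to1$. $\square$

### 3.5 Reduction to a quadratic program

With covariances taken under $\mathbb P_0$, define
$$A(s,\tau)=\operatorname{Cov}(L_s,L_\tau)-U_0(s\wedge\tau).$$
This kernel is continuous, and $A(0,\cdot)=0$.

**Lemma 5.** *Let $\rho$ be a probability measure on $[0,T]$ and let $W=\rho((0,T])$. For $\tau\le T$,*
$$U_\rho(\tau)=U_0(\tau)-2\int A(s,\tau)\,\rho(ds)+O(W^2),$$
*where the implied constant depends only on $T$.*

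*Proof.* By approximation we may assume that $\rho$ has finite support. Put $\epsilon=1-\alpha\in[0,W]$ and $\Delta=\Psi_\rho-\Psi_{\delta_0}$. Then $\Delta(T,\cdot)=0$ and
$$\begin{aligned}
\partial_\tau\Delta+\tfrac12\Delta_{xx}+\tfrac12(\Psi_x+\tanh x)\Delta_x&=\tfrac12\epsilon\Psi_x^2,\\
\partial_\tau\Delta_x+\tfrac12\Delta_{xxx}+\Psi_x\Delta_{xx}+\Delta_x\cosh^{-2}x&=\epsilon\Psi_x\Psi_{xx}.
\end{aligned}$$
By the Feynman–Kac formula, $\Delta$ and $\Delta_x$ are uniformly $O(W)$.

Let $\mathbb P_\rho$ be the law of the diffusion associated with $\rho$. By (3.4), on $[0,T]$,
$$\frac{d\mathbb P_\rho}{d\mathbb P_0}=\exp\Big(-\int\Psi(s,X_s)\,\rho(ds)\Big).$$
The atom at $0$ contributes a constant factor, and the rest of the exponent is $-\int L_s\,\rho(ds)+O(W^2)$. Since $\sup_{s\le T}|L_s|$ has all exponential moments,
$$\frac{d\mathbb P_\rho}{d\mathbb P_0}=1-\int(L_s-\mathbb E_0L_s)\,\rho(ds)+O(W^2)\quad\text{in }L^2(\mathbb P_0).$$
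It follows that $\gamma_\rho=\gamma_0+O(W)$ and
$$(\mathbb E_\rho-\mathbb E_0)\Psi(\tau,X_\tau)=-\int\operatorname{Cov}(L_s,L_\tau)\,\rho(ds)+O(W^2).\tag{3.10}$$
On the other hand, Itô's formula under each of the two laws gives
$$\begin{aligned}
\mathbb E_\rho\Psi(\tau,X_\tau)-\Psi(0,0)&=\frac12\int_0^\tau\alpha\gamma_\rho=\frac12U_\rho(\tau)-\frac12\int_0^\tau\epsilon\gamma_0+O(W^2),\\
\mathbb E_0\Psi(\tau,X_\tau)-\Psi(0,0)&=\frac12\int_0^\tau\mathbb E_0\big[\tanh^2X-\Delta_x^2+\epsilon\Psi_x^2\big]=\frac12U_0(\tau)+\frac12\int_0^\tau\epsilon\gamma_0+O(W^2).
\end{aligned}$$
Subtract these, compare with (3.10), and use $\int_0^\tau\epsilon\gamma_0=\int U_0(s\wedge\tau)\,\rho(ds)$. $\square$

To follow a change of temperature we use a second kernel. Put $\hat\eta(\tau)=\eta(\gamma_0(\tau))$ and
$$C(s,\tau)=A(s,\tau)-\hat\eta(s)-\hat\eta(\tau)+2\ln2 .\tag{3.11}$$
The next lemma shows that $C(s,\tau)$ is much larger than $C(\tau,\tau)$ when $s$ is fixed and $\tau$ is large. This is the source of reentrance.

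**Lemma 6.** *As $\tau\to\infty$, we have $C(s,\tau)=(1+o(1))\,\tau D(\tau)$ uniformly for $s$ in bounded sets, and $C(\tau,\tau)\asymp D(\tau)\asymp\tau^{-1/2}e^{-\tau/2}$.*

*Proof.* Let $s\le\tau$. By (3.5), (3.6) and Gaussian integration by parts,
$$\operatorname{Cov}(L_s,L_\tau)=s-sD(s)-sD(\tau)+\operatorname{Cov}(\ell_s,\ell_\tau).$$
By (3.7), $\hat\eta(\tau)=\tau\gamma_0(\tau)-U_0(\tau)=2\ln2-2\mathbb E\ell_\tau-\tau D(\tau)$. Therefore
$$C(s,\tau)=(\tau-s)D(\tau)+2\mathbb E\ell_\tau+\operatorname{Cov}(\ell_s,\ell_\tau).$$
The functions $1/\cosh x$, $e^x\ell(x)$ and $e^x\ell(x)^2$ are positive and integrable. So $D(\tau)$, $\mathbb E\ell_\tau$ and $\mathbb E\ell_\tau^2$ are all of order $\tau^{-1/2}e^{-\tau/2}$, which proves the second assertion.

For the first, bound the conditional density of $B_\tau$ given $B_s$ by its maximum:
$$\mathbb E\ell_s\ell_\tau=e^{-\tau/2}\mathbb E\big[\ell(B_s)e^{B_\tau}\ell(B_\tau)\big]\le\frac{e^{-\tau/2}\,\mathbb E\ell(B_s)}{\sqrt{2\pi(\tau-s)}}\int e^x\ell(x)\,dx .$$
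Hence $\operatorname{Cov}(\ell_s,\ell_\tau)=O(D(\tau))$ for bounded $s$. $\square$

Let $\xi$ be $k$-critical and suppose that $\mathsf C=(C(\tau_i,\tau_j))_{0\le i,j\le k}$ is positive definite. Given $c\in\mathbb R^{k+1}$ with $c_0=0$ and $\lambda\in\mathbb R$, let $v=v(\lambda)$ minimize
$$\tfrac12\,v\cdot\mathsf Cv-(c+\lambda\mathbf 1)\cdot v\quad\text{over }\mathbb R\times[0,\infty)^k .$$
The minimizer is continuous in the matrix and in the linear term. It is characterized by
$$(\mathsf Cv)_0=\lambda,\qquad(\mathsf Cv)_i\ge c_i+\lambda\ \text{ with equality if }v_i>0\quad(1\le i\le k).\tag{3.12}$$
Define
$$t(\lambda)=\sum_{i=0}^kv_i,\qquad\phi(\lambda)=\sum_{i=0}^k(1-q_i)v_i .$$
The function $t$ is strictly increasing. Indeed, for $\lambda\ne\lambda'$ the minimizers $v,v'$ differ, by the first equation in (3.12). Adding their variational inequalities gives
$$0<(v-v')\cdot\mathsf C(v-v')\le(\lambda-\lambda')\big(t(\lambda)-t(\lambda')\big).$$

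**Lemma 7.** *In this setting, let $k\ge1$ and let $\zeta$ be the linear combination of $x^{n_1},\dots,x^{n_k}$ with $\zeta(q_i)=c_i$. Put $b=1+\delta t(\lambda)$ and $\xi_\delta=b^2(\xi+2\delta\zeta)$. Then, as $\delta\downarrow0$,*
$$b\,\chi(\xi_\delta)=1+\delta\phi(\lambda)+o(\delta).$$

*Proof.* For small $\delta$, $\xi_\delta$ is a mixture. Write $t=t(\lambda)$ and $\tilde\zeta=\zeta+t\xi$, so that $\xi_\delta=\xi+2\delta\tilde\zeta+O(\delta^2)$ coefficientwise. Let $\mathsf A=(A(\tau_i,\tau_j))_{1\le i,j\le k}$. By (3.11), the quadratic forms of $A$ and $C$ agree on vectors whose coordinates sum to zero. Since $A(0,\cdot)=0$, it follows that $\mathsf A$ is positive definite.

Let $\nu_\delta$ be the Parisi measure of $\xi_\delta$, let $G_\delta$ be the function in (P2), and put $W=\nu_\delta((0,1])$. By Lemma 2 and continuity, $\nu_\delta$ tends to the point mass at $0$. By (3.2), its positive support points stay away from $0$. Hence $W\to0$. Lemma 5 now gives, uniformly in $q$,
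$$\begin{aligned}
G_\delta(q)={}&G_0(q)+2\delta\Big(\tilde\zeta(q)+\big(\gamma_0(\xi'(q))-q\big)\tilde\zeta'(q)\Big)\\
&-2\int A\big(\xi_\delta'(r),\xi_\delta'(q)\big)\,\nu_\delta(dr)+O(\delta^2+W^2).
\end{aligned}\tag{3.13}$$
By Lemma 2, $G_0\le0$, with zeros exactly at $q_0,\dots,q_k$. Since $G_\delta$ vanishes on the support of $\nu_\delta$, the positive support points approach $\{q_1,\dots,q_k\}$. Let $W_i$ be the mass near $q_i$ and put $\mathbf W=(W_1,\dots,W_k)$.

Evaluating (3.13) at $q_i$ and using $G_\delta\le0$ gives
$$(\mathsf A\mathbf W)_i\ge\delta\tilde\zeta(q_i)-o(\delta+W).$$
If $W_i>0$, evaluate (3.13) at a support point near $q_i$. There $G_\delta=0$ and $G_0\le0$, so
$$(\mathsf A\mathbf W)_i\le\delta\tilde\zeta(q_i)+o(\delta+W).$$
Multiply the last inequality by $W_i$ and sum over $i$. Since $\mathsf A$ is positive definite, this yields $W=O(\delta)$. Every limit point $w$ of $\mathbf W/\delta$ therefore satisfies
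$$w_i\ge0,\qquad(\mathsf Aw)_i\ge c_i+t\xi(q_i)\ \text{ with equality if }w_i>0 .$$
These are the optimality conditions of a strictly convex quadratic program, so they determine $w$.

By (3.11) and $\hat\eta(\tau_i)=\xi(q_i)$,
$$(\mathsf Cv)_i-(\mathsf Cv)_0=\sum_{j=1}^k\mathsf A_{ij}v_j-t\xi(q_i).$$
Thus (3.12) shows that $w=(v_1,\dots,v_k)$. Consequently
$$b\,\chi(\xi_\delta)=(1+\delta t)\Big(1-\delta\sum_{i}q_iv_i+o(\delta)\Big)=1+\delta\phi(\lambda)+o(\delta).\qquad\square$$

### 3.6 Doubling the number of transitions

**Lemma 8.** *For every $k\ge0$ there exist a $k$-critical $\xi$ with $\mathsf C$ positive definite, a vector $c$ with $c_0=0$, and numbers $\lambda_0<\dots<\lambda_{2^k}$ such that $\phi(\lambda_j)<0$ for even $j$ and $\phi(\lambda_j)>0$ for odd $j$.*

*Proof.* For $k=0$ we have $\mathsf C=(2\ln2)$ and $\phi(\lambda)=\lambda/(2\ln2)$. Take $\lambda_0=-1$ and $\lambda_1=1$.

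Assume the statement for $k$. We keep the notation $\mathsf C,c,v,t,\phi$ for the corresponding objects. Put $M=2^k$ and fix $\Lambda>\lambda_M$. Take $\xi_n$ from Lemma 4 and extend $c$ by the coordinate $-\Lambda$. All limits below are as $n\to\infty$.

Let $\tau=\xi_n'(q_{k+1,n})$, which tends to infinity, and put $\kappa=\tau D(\tau)$. By Lemma 6, the matrix associated with $\xi_n$ has the form
$$\begin{pmatrix}\mathsf C'&\kappa p\\ \kappa p^{\mathsf T}&\kappa\varepsilon\end{pmatrix},\qquad\mathsf C'\to\mathsf C,\quad p\to\mathbf 1,\quad\varepsilon\asymp\frac1\tau,\quad\frac\kappa\varepsilon\to0 .$$
It is positive definite for large $n$, since its Schur complement is $\kappa\varepsilon-O(\kappa^2)$.

For $f\in\mathbb R^{k+1}$, let $S(f)$ minimize $\frac12v\cdot\mathsf C'v-(c+f)\cdot v$ over $\mathbb R\times[0,\infty)^k$. The map $S$ is continuous, and it is bounded on bounded sets uniformly for large $n$. Moreover $S(f)\to v(\lambda)$ whenever $f\to\lambda\mathbf 1$.

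For $z\ge0$, the vector $\big(S(\lambda\mathbf 1-zp),\,z/\kappa\big)$ satisfies the conditions (3.12) of the new problem for all indices $i\le k$. The remaining condition is
$$\kappa\,p\cdot S(\lambda\mathbf 1-zp)+\varepsilon z\ge\lambda-\Lambda,\quad\text{with equality if }z>0 .\tag{3.14}$$
The last coordinate contributes $D(\tau)z/\kappa=z/\tau$ to the new function $\phi_n$.

First take $\lambda=\lambda_j$ with $j\le M$. Since $\lambda_j<\Lambda$, condition (3.14) holds with $z=0$ for large $n$. Hence $\phi_n(\lambda_j)\to\phi(\lambda_j)$.

Next take $\lambda=\lambda_j':=\Lambda+\varepsilon(\Lambda-\lambda_j)$. After division by $\varepsilon$, equality in (3.14) reads
$$z+O(\kappa/\varepsilon)=\Lambda-\lambda_j,$$
uniformly for bounded $z$. By the intermediate value theorem it has a solution $z\to\Lambda-\lambda_j>0$. For this solution $\lambda_j'\mathbf 1-zp\to\lambda_j\mathbf 1$, and so $\phi_n(\lambda_j')\to\phi(\lambda_j)$.

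For large $n$, the function $\phi_n$ therefore has the required signs at the $2M+1$ points
$$\lambda_0<\dots<\lambda_M<\lambda_{M-1}'<\dots<\lambda_0' .\qquad\square$$

**Proof of Theorem 2.** Take the objects of Lemma 8 and the polynomial $\zeta$ of Lemma 7. For small $\delta>0$, the mixture $\xi+2\delta\zeta$ has $k$ positive coefficients, and the numbers $b_j=1+\delta t(\lambda_j)$ are positive and strictly increasing. By Lemma 7,
$$b_j\,\chi\big(b_j^2(\xi+2\delta\zeta)\big)-1$$
has the sign of $\phi(\lambda_j)$ for every $j$ once $\delta$ is small enough. By Proposition 1, the mixture $\xi+2\delta\zeta$ has the stated property. $\square$

**Proof of Theorem 3.** We construct the example with $k+1$ terms, where $k\ge1$, and use the notation of the induction step in Lemma 8. Let $\zeta_n$ be the combination of the monomials of $\xi_n$ that takes the values $(c,-\Lambda)$ at the contact points. Replacing $\zeta_n$ by $\zeta_n+sx^n$ changes these values to $(c+sQ,\,-\Lambda+sQ_*)$, where by Lemma 4
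$$Q=\big((q_{i,n})^n\big)_{0\le i\le k}\to0,\qquad Q_*=(q_{k+1,n})^n\to1 .$$

Fix $t_*>t(\lambda_M)$. For each $j\le M$, consider the following equations in $(z,s)$:
$$z=t_*-\mathbf 1\cdot\hat v,\qquad s=\frac{\Lambda-\lambda_j+\kappa\,p\cdot\hat v+\kappa\varepsilon z}{Q_*},\qquad\text{where }\hat v=S(\lambda_j\mathbf 1+sQ-\kappa zp).$$
The two right sides are continuous in $(z,s)$. They converge, uniformly on bounded sets, to the constants $t_*-t(\lambda_j)>0$ and $\Lambda-\lambda_j>0$. By Brouwer's theorem, for large $n$ there is a solution $(z_j,s_j)$ that converges to this pair.

The vector $(\hat v,z_j)$ then satisfies (3.12) for $\xi_n$, with $\lambda=\lambda_j$ and with the values of $\zeta_n+s_jx^n$ in place of $c$. Its coordinates sum to $t_*$, and its value of $\phi$ tends to $\phi(\lambda_j)$. Fix $n$ so large that these values have the signs of $\phi(\lambda_j)$ and $0<s_M<\dots<s_0$.

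Put $\beta=1+\delta t_*$, which does not depend on $j$. By Lemma 7 and Proposition 1, for small $\delta>0$ the model
$$\Big(\beta,\ \beta^2\big(\xi_n+2\delta\zeta_n+2\delta s_jx^n\big)\Big)$$
is unmagnetized for even $j$ and ferromagnetic for odd $j$. These mixtures differ only in the coefficient of $x^n$. Since $M$ is even, listing them in increasing order of that coefficient preserves the parity of the index. $\square$
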